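# Convergence-divergence models through resets: Short proofs and two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence-divergence models extend phylogenetic trees by letting taxa grow more alike for a period of time. Mitchell and Holland (2025) infer two-state models of this kind from quartets. Their method rests on the theorem that 27 four-taxon models are pairwise distinguishable, for which they give a computer algebra argument. Here we replace the computation by a short argument about Poisson resets. It proves the theorem for 348 of the 351 pairs and shows that it is false for the other three. All 351 pairs become distinguishable if one unobserved probability is added to the data, as the original computation implicitly does. We also show that their algorithm for the principal tree can be inconsistent under arbitrarily weak convergence, and give a variant that is consistent when convergence is sufficiently weak. Finally, we give short proofs of their consistency theorems for convergence groups and for generic parameters, under the original hypotheses.

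**Keywords:** phylogenetics, convergence-divergence models, distinguishability, random cluster model, consistency

## 1 Resets as an alternative to computer algebra

On a phylogenetic tree, lineages that have separated never interact again. Prolonged gene flow breaks this rule. Sumner et al. (2012) showed that the rate matrices keeping taxa identical before a speciation can also draw separated taxa together. Mitchell (2016) and Mitchell et al. (2018) studied the resulting *convergence-divergence models* (CDMs) on few taxa.

Mitchell and Holland (2025), cited below as MH, infer CDMs on any number of taxa by choosing among 27 candidate models on each quartet. Their central structural result, MH Theorem 5, asserts that any two candidates are distinguishable. Its proof and that of the underlying identifiability result, MH Proposition 3, use Gröbner bases and symbolic calculations in supplementary files. We know of no other proof. MH Theorems 7, 13 and 17 then assert consistent inference of the tree, the convergence groups and the parameters.

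Two tools from the theory of trees make these calculations unnecessary. The first describes an equal input model by a random partition of the leaves (Matsen et al. 2008; Casanellas and Steel 2017, Proposition 5). The second uses central moments as coordinates for two-state models (Zwiernik and Smith 2012; Klaere and Liebscher 2012). We carry both over to CDMs. The parameters $y_k$ and the invariant $r_{bc}r_{ob}r_{oc}=r_{obc}^2$ below are due to MH, but we assume none of their results.

In this article we 1) prove identifiability from the monotonicity of one function, 2) determine exactly which candidates are distinguishable and 3) deduce consistency results. **We do not prove MH Theorems 5 and 7 as stated, because both have counterexamples.** Theorems 4 and 5 below give the counterexamples and corrected statements. The proof of distinguishability consists of Lemma 1 and Appendices A and B.

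## 2 Modeling convergence with resets

A CDM on $N$ taxa has a rooted binary *principal tree* $T$, cut into time intervals called epochs. In each epoch the taxa are partitioned into groups. A group is either the set of taxa below one edge, or the union of the sets $A$ and $B$ below two edges. In the second case $\{A,B\}$ is a *convergence group*, and each pair $i\in A$, $j\in B$ *converges*.

At the root all taxa have one common state in $\{0,1\}$, drawn from a distribution $\pi$. During an epoch the groups evolve independently. A group $C$ jumps from any other combination of states to all ones at rate $\alpha_C>0$, and to all zeros at rate $\beta_C>0$. For every group, $(\beta_C,\alpha_C)$ is proportional to $\pi$. The joint distribution of the leaf states is the *phylogenetic tensor*.

Equivalently, $C$ is *reset* at the times of a Poisson process of rate $\alpha_C+\beta_C$. A reset gives all members of $C$ one fresh draw from $\pi$. We treat the draw at the root as an initial reset of all taxa, and partition the taxa into *blocks* according to their last reset. Given this partition, the blocks carry independent draws from $\pi$.

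Let $r_S$ be the probability that the set $S$ lies in one block. On four taxa, let $r_{ij|kl}$ be the probability that the blocks are $\{i,j\}$ and $\{k,l\}$. Code the states $0,1$ of taxon $i$ as $\sigma_i=1,-1$, and put

$$\gamma=\mathbb E\sigma_i=\pi_0-\pi_1,\qquad Z_i=\frac{\sigma_i-\gamma}{\sqrt{1-\gamma^2}},\qquad \kappa=\frac{-2\gamma}{\sqrt{1-\gamma^2}}.$$

**Lemma 1.** *For distinct taxa $i,j,k$ among $o,a,b,c$, we have $\mathbb E Z_iZ_j=r_{ij}$ and $\mathbb E Z_iZ_jZ_k=\kappa r_{ijk}$. Moreover,*

$$m:=\mathbb E Z_oZ_aZ_bZ_c=(1+\kappa^2)r_{oabc}+r_{oa|bc}+r_{ob|ac}+r_{oc|ab}.\tag{1}$$

*Proof.* Since $\mathbb EZ_i=0$ and $Z_i^2=1+\kappa Z_i$, the first four moments of $Z_i$ are $0,1,\kappa,1+\kappa^2$. Condition on the partition and multiply over its blocks. ∎

Mixed moments determine a distribution on $\{0,1\}^4$. Thus, when $\gamma\ne0$, knowing the tensor is the same as knowing $\gamma$, the six $r_{ij}$, the four $r_{ijk}$ and $m$.

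## 3 Definitions and assumptions

### 3.1 Assumptions

A *section* is a convergence group during its epoch, or a maximal stretch of an edge without convergence. Its *length* is its expected number of resets. The two kinds of length are the *convergence parameters* and the *divergence parameters*. Convergence between two edges with the same parent is *sister convergence*.

We keep the assumptions of MH, Section 3.2:

1. The tree is rooted by an outgroup $o$, which never converges.
2. Each epoch has at most one convergence group. Each convergence group lasts one epoch, and no two occupy consecutive epochs.
3. Convergence never starts or ends at a speciation.
4. No pair of taxa converges twice, and there is no sister convergence.
5. The data are $n$ independent draws from the tensor.

MH also assume generic parameters. From this we need only that lengths are positive and finite and, where stated, that $\gamma\neq0$.

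A *quartet* is a set of four taxa that includes $o$. Deleting the other taxa from every group gives the CDM *displayed* on the quartet. By the reset description, its tensor is the marginal distribution on those four taxa. A displayed CDM can have sister convergence even though the full CDM has none.

### 3.2 The candidate models

Take the principal tree $(o,(a,(b,c)))$, whose *cherry* is $bc$. In CDM 5, first $ab$ converges and later $ac$ converges. We number its sections as in MH, Figure 2(e).

| Section $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Taxa reset | $o$ or $abc$ | $bc$ | $a$ | $c$ | $b$ | $ab$ | $b$ | $a$ | $ac$ | $c$ | $a$ |

Sections with a common taxon occur in numerical order. Section 1 merges the two edges at the root, since a reset on either has the same effect on the partition.

Let $x_k\in(0,1)$ be the probability of no reset in section $k$, so that its length is $-\log x_k$. The tensor is polynomial in $(\gamma,x)$. CDMs 4, 3, 2 and 1 arise by imposing, cumulatively,

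$$x_{10}=x_{11}=1;\qquad x_9=1;\qquad x_7=x_8=1;\qquad x_6=1.$$

Permuting $a,b,c$ gives three versions of the tree CDM 1 and six of each other model. These are the 27 *candidates*. Every displayed quartet without sister convergence is one of them.

**Definition 1** (MH, Definition 5). The *parameter space* $\Theta$ of a candidate is its set of tensors. Two candidates are *distinguishable* if $\dim(\Theta_1\cap\Theta_2)<\dim(\Theta_1\cup\Theta_2)$.

## 4 Identifiability and distinguishability of the candidates

### 4.1 Identifiability

Let $i,j\in\{a,b,c\}$ be distinct. Exactly one of sections 2–11 contains both. Call it their *shared section*, and write $g_{ij}$ for its $x_k$. A section *separates* $ij$ if it contains exactly one of the two taxa. Let $s_{ij}$ be the product of the $x_k$ over all separating sections, and $h_{ij}$ the product over those that follow the shared section. Thus

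$$g_{bc}=x_2,\quad g_{ab}=x_6,\quad g_{ac}=x_9,\qquad h_{bc}=s_{bc},\quad h_{ab}=x_7x_8x_9x_{11},\quad h_{ac}=x_{10}x_{11}.$$

**Lemma 2.** *For $x\in(0,1]^{11}$,*

$$u_{ij}:=\frac{r_{oi}r_{oj}}{r_{oij}}=x_1g_{ij},\qquad \frac{r_{oij}^2}{r_{oi}r_{oj}}=s_{ij},\qquad r_{ij}=g_{ij}s_{ij}+(1-g_{ij})h_{ij},\tag{2}$$

*and*

$$r_{bc}=s_{bc},\qquad r_{abc}=\sqrt{s_{ab}s_{ac}s_{bc}}.\tag{3}$$

In particular, when $\gamma\ne0$, we can compute $u_{ij}$ and $s_{ij}$ from the tensor without knowing the candidate. Following MH, put

$$(y_1,\dots,y_9)=(x_1,\ x_2,\ x_3x_8x_{11},\ x_4x_{10},\ x_5x_7,\ x_6,\ x_7x_8x_{11},\ x_9,\ x_{10}x_{11}).$$

**Proposition 3.** *Let $\gamma\ne0$ and $x\in(0,1]^{11}$. The tensor is a function of $(\gamma,y)$. It determines $\gamma,y_1,\dots,y_6,y_8$. It also determines $y_7$ if $x_6<1$, and $y_9$ if $x_9<1$.*

Both results are proved in Appendix A. Proposition 3 contains MH Proposition 3, the generic identifiability of $(\gamma,y)$ on CDM 5.

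### 4.2 Distinguishability

Call two versions of CDM 5 *twins* if they have the same principal tree. Twins differ only in the order of their two convergence groups. Three of the $\binom{27}{2}=351$ pairs of candidates are twins.

**Theorem 4.**

*(a) Any two distinct candidates that are not twins are distinguishable.*

*(b) Twins are not distinguishable: $\dim(\Theta_1\cap\Theta_2)=\dim(\Theta_1\cup\Theta_2)=10$.*

*(c) If $\delta=r_{oabc}$ is adjoined to the tensor as an extra coordinate, then all 351 pairs are distinguishable.*

The proof is in Appendix B.

Part (c) explains the disagreement with MH Theorem 5. In the notation of MH, $m=\kappa^2\delta+r_{1111}$. Their Appendix D compares twins by equating $\delta$ and $r_{1111}$ separately. Equality of tensors gives only equality of the combination $m$, which is one equation fewer.

## 5 Inferring the topology of the principal tree

On each quartet, MH Algorithm 1 computes the Bayesian information criterion (BIC) of all candidates, counting $6,7,8,9,10$ parameters for CDMs 1–5. It retains the candidates within a fixed tolerance of the best value and passes their principal trees to a consistent supertree method. Such a method returns a binary tree whenever its input consists of exactly the quartet trees of that tree.

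MH Theorem 7 asserts that the output is $T$ with probability tending to 1, provided all convergence parameters are below some threshold. We allow the threshold to depend on everything except the convergence parameters. If it could depend on those too, the assertion would say nothing about models with convergence.

**Theorem 5.** *Each of the following conclusions holds with probability tending to 1 as $n\to\infty$.*

*(a) If $\gamma\ne0$ and no displayed quartet has sister convergence, then Algorithm 1 returns $T$, whatever the sizes of the convergence parameters.*

*(b) Let $T=(o,(a,(b,(c,d))))$. After the last speciation let $bc$, $bd$, $ac$ and $ad$ converge in this order, each preceded and followed by an epoch without convergence. For all positive lengths and all $\gamma\ne0$, Algorithm 1 returns the wrong tree $(o,((a,b),(c,d)))$.*

*(c) For any CDM satisfying Section 3.1, fix $\gamma$ and the divergence parameters. There is an $\varepsilon>0$ such that, if all convergence parameters are below $\varepsilon$, then Algorithm 1 restricted to the three tree candidates returns $T$.*

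The proof is in Appendix C.

The CDM in (b) meets every assumption of MH, so it refutes MH Theorem 7. Their perturbation argument fails because a tree lies in the closure of candidates with other principal trees: convergence that starts just after a speciation imitates an edge. Part (c) removes those candidates and obtains the conclusion of MH Theorem 7 under its original hypotheses.

## 6 Inferring convergence groups and parameters

Given $T$, MH Algorithm 2 selects on each quartet one of the nine candidates with the correct principal tree. Let $W_{ij}$ be the set of taxa $k$ for which $ij$ converges in the candidate selected on $\{o,i,j,k\}$, and let $O_{ij}=|W_{ij}|/(N-3)$. A list of convergence groups predicts corresponding sets and a matrix $E$, counting only non-sister convergence on each quartet.

Starting from the empty list, the algorithm adds the admissible group that most reduces $\sum(O_{ij}-E_{ij})^2$, until no reduction is possible. With its tolerance set to 1, a group is *admissible* if:

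- it predicts exactly $W_{ij}$ for each of its converging pairs;
- it respects Section 3.1 and the time order of edges implied by $T$ and the earlier choices;
- it passes two overfitting tests, which both hold if, once it is added, $E=O$ on its pairs and $E\le O$ everywhere.

**Theorem 6** (MH Theorem 13). *Suppose $\gamma=0$ and no taxon lies in two convergence groups. Fix the divergence parameters. Run Algorithm 2 on $T$ with the BIC, tolerance 1 and no multiple comparisons correction. If all convergence parameters are sufficiently small, it returns the true convergence groups with probability tending to 1.*

The proof is in Appendix D.

MH Algorithm 3 is given $T$, the convergence groups, their order and which of them, if any, lies in the last epoch. It fits the displayed candidates by maximum likelihood. It averages the estimates of $\gamma$, of each convergence parameter and of each path length between leaves, and finds the $2N-3$ unrooted edge lengths by least squares. Finally, it replaces negative lengths by zero and shrinks any convergence parameters whose sum exceeds the length of their edge.

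**Theorem 7** (MH Theorem 17). *Suppose $\gamma\ne0$, as holds generically, and Algorithm 3 uses only quartets without sister convergence. Suppose each convergence group is displayed on one of these quartets, and the least squares system has rank $2N-3$. Then the estimates of $\gamma$, the convergence parameters and the edge lengths converge in probability to their true values.*

The proof is in Appendix E.

## 7 Discussion

Resets separate the information in a quartet by the order of its moments. On a candidate with $\gamma\ne0$, moments of order at most three reveal the converging pairs and the principal tree. On CDM 5 the single fourth moment is then needed to find $x_1$, and no equation remains to test the order of the convergence groups. On a non-empty open set of parameters, that order cannot be recovered from the quartet.

Theorems 6 and 7 are unaffected by the counterexamples, since they take the tree, and where necessary the order, as input. We have not determined whether the unmodified Algorithm 1 is consistent under weak convergence in the special case $\gamma=0$.

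## Appendix A Proofs of Lemma 2 and Proposition 3

*Proof of Lemma 2.* A non-empty set $S\subseteq\{a,b,c\}$ lies in the block of $o$ exactly when there is no reset in section 1 or in any section meeting $S$. Hence

$$r_{oij}=x_1g_{ij}s_{ij},\qquad r_{oi}r_{oj}=(x_1g_{ij})^2s_{ij}.$$

If the shared section has no reset, $i$ and $j$ lie in one block exactly when no separating section has a reset. If it has a reset, only the later separating sections matter. This proves (2), and $h_{bc}=s_{bc}$ gives $r_{bc}=s_{bc}$. Finally, $r_{abc}=x_2\cdots x_{11}$, and each of sections 2–11 separates exactly two of the three pairs. ∎

*Proof of Proposition 3.* The partition is $ok|ij$ exactly when $o$ and $k$ keep the root draw, the shared section of $ij$ has a reset, and no later separating section has one. Reading from the table,

$$r_{oa|bc}=x_1r_{abc}\Big(\frac1{g_{bc}}-1\Big),\qquad r_{ob|ac}=r_{ob}(1-g_{ac})h_{ac},\qquad r_{oc|ab}=\frac{r_{oc}(1-g_{ab})h_{ab}}{g_{ac}}.$$

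The last division is needed because $x_9$ occurs in both $r_{oc}$ and $h_{ab}$. Since $r_{oabc}=x_1r_{abc}$, Equation (1) becomes

$$m=x_1r_{abc}\Big(\kappa^2+\frac1{g_{bc}}\Big)+r_{ob}(1-g_{ac})h_{ac}+\frac{r_{oc}(1-g_{ab})h_{ab}}{g_{ac}}.\tag{4}$$

By (2), $g_{ij}=u_{ij}/x_1$ and $(1-g_{ij})h_{ij}=r_{ij}-r_{oij}/x_1$. So $m=F(x_1)$, where

$$F(t)=\kappa^2r_{abc}\,t+\frac{r_{abc}}{u_{bc}}\,t^2+r_{ob}\Big(r_{ac}-\frac{r_{oac}}{t}\Big)+\frac{r_{oc}}{u_{ac}}\,(r_{ab}\,t-r_{oab}).$$

The tensor determines the coefficients of $F$, and each of the four terms is strictly increasing for $t>0$. Hence the tensor determines $y_1=x_1$. The $u_{ij}$ then give $y_2,y_6,y_8$, and

$$r_{oa}=y_1y_3y_6y_8,\qquad r_{ob}=y_1y_2y_5y_6,\qquad r_{oc}=y_1y_2y_4y_8$$

give $y_3,y_5,y_4$. If $g_{ij}<1$, then (2) gives $h_{ij}$, and we have $h_{ab}=y_7y_8$ and $h_{ac}=y_9$.

Conversely, these formulas and (2)–(4) express every moment in terms of $(\gamma,y)$. ∎

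## Appendix B Proof of Theorem 4

We use standard facts on dimension (Bochnak et al. 1998, Section 2.8). A semialgebraic set has the dimension of its Zariski closure. Semialgebraic maps do not increase dimension, and injective ones preserve it. Each $\Theta$ is a polynomial image of a box, so its Zariski closure is irreducible. Its intersection with the hyperplane $\gamma=0$ therefore has smaller dimension, and we may ignore tensors with $\gamma=0$.

The linear map $\log x\mapsto\log y$ is onto, as one sees by fixing $x_8,x_{11}$ and solving for the rest. So on CDM 5 the vector $y$ ranges over an open subset of $\mathbb R^9$. By Proposition 3, CDM 5 has dimension 10. CDM 4 has $y_9=1$, so its dimension is at most 9.

**(a)** Three rules read features of a candidate from any of its tensors with $\gamma\ne0$.

*Rule 1: the pair $ij$ converges if and only if $r_{ij}>s_{ij}$.* By (2),

$$r_{ij}-s_{ij}=(1-g_{ij})(h_{ij}-s_{ij}).$$

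The second factor vanishes for the cherry, and the first vanishes for any other non-converging pair. A converging pair has $g_{ij}<1$ and $s_{ij}\le x_3h_{ij}<h_{ij}$.

*Rule 2: among non-converging pairs, the cherry is the unique minimizer of $u_{ij}$.* The cherry has $u_{ij}=x_1x_2$, and any other such pair has $u_{ij}=x_1$.

*Rule 3: for a converging pair, the quantity*

$$v_{ij}:=\frac{u_{ij}-r_{oij}}{1-r_{ij}}=x_1\,\frac{g_{ij}(1-s_{ij})}{g_{ij}(1-s_{ij})+(1-g_{ij})(1-h_{ij})}$$

*equals $x_1$ if $h_{ij}=1$, and is smaller otherwise.* The identity follows from (2). Thus $v_{ab}=u_{ac}$ on CDM 2, whereas $v_{ab}<u_{ac}$ on CDM 3. On CDM 4, the pair that converges later has the larger $v_{ij}$.

Suppose two distinct candidates share a tensor with $\gamma\ne0$. By Rules 1 and 2, they have the same converging pairs and the same principal tree. By Rule 3, they are neither a CDM 2 and a CDM 3, nor two versions of CDM 4. Unless they are twins, they are therefore a CDM 4 and a CDM 5. Their intersection then has dimension at most 9, and their union has dimension 10.

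**(b)** Consider the twins with cherry $bc$, and the ten coordinates

$$\xi=(\gamma,\ r_{oa},\ r_{ob},\ r_{oc},\ r_{oab},\ r_{oac},\ r_{obc},\ r_{ab},\ r_{ac},\ m).$$

Equations (3) give the two remaining coordinates in terms of $\xi$, and are symmetric in $b$ and $c$. So $\xi$ determines the tensor by the same formulas on both twins.

On either twin, with $\gamma\neq0$, the map $(\gamma,y)\mapsto\xi$ is continuous, and it is injective by Proposition 3. A continuous injection from an open subset of $\mathbb R^{10}$ into $\mathbb R^{10}$ has open image, by Brouwer's invariance of domain. It therefore suffices to find one tensor common to the twins.

Take any $\gamma\ne0$, let $x_5=x_{10}=1/8$, and let every other $x_k$ be $1/2$. Then

$$r_{ob}=r_{oc}=2^{-7},\qquad g_{ab}=g_{ac}=2^{-1},\qquad s_{ab}=s_{ac}=2^{-9},\qquad h_{ab}=h_{ac}=2^{-4}.$$

By (2), $r_{oab}=r_{oac}$ and $r_{ab}=r_{ac}$. So exchanging $b$ and $c$ fixes this tensor. The same exchange swaps the twins, so the tensor belongs to both.

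**(c)** Since $\delta=x_1r_{abc}$ is a monomial in $y$, the dimension counts and the proof of (a) are unchanged. At a point common to two twins, $x_1=\delta/r_{abc}$ is now the same for both. By (2), so are all $g_{ij}$ and $h_{ij}$. Subtracting from (4) its version with $b$ and $c$ exchanged gives

$$(1-g_{ab})(1-g_{ac})\Big(\frac{r_{oc}h_{ab}}{g_{ac}}-\frac{r_{ob}h_{ac}}{g_{ab}}\Big)=0.$$

Thus $y_4y_7y_8=y_5y_9$, which is the condition MH found by elimination. It confines $(\gamma,y)$ to a set of dimension at most 9. ∎

## Appendix C Proof of Theorem 5

Let $P$ be the true tensor of a quartet and $\widehat P$ its empirical distribution. Write $\mathrm{KL}$ for Kullback–Leibler divergence. For a candidate $K$ with $\nu_K$ parameters, put $D_K(R)=\inf_{Q\in\Theta_K}\mathrm{KL}(R\|Q)$. Up to a term common to all candidates, the BIC of $K$ is

$$2nD_K(\widehat P)+\nu_K\log n.$$

The next lemma is the usual consistency argument for the BIC; compare Haughton (1988).

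**Lemma 8.** *Say that $K$ fits if $P$ lies in the Euclidean closure of $\Theta_K$. Suppose one of the candidates being compared fits. With probability tending to 1, every retained candidate fits and has the fewest parameters among those that fit.*

*Proof.* If $K$ fits, then

$$D_K(\widehat P)\le \mathrm{KL}(\widehat P\|P)\le\sum_\omega\frac{(\widehat P_\omega-P_\omega)^2}{P_\omega}.$$

The sum has expectation at most $15/n$, so $2nD_K(\widehat P)$ is bounded in probability. If $K$ does not fit, Pinsker's inequality $\mathrm{KL}(R\|Q)\ge\frac12\|R-Q\|_1^2$ and $\widehat P\to P$ show that $2nD_K(\widehat P)$ grows at least linearly. The penalties have order $\log n$ and the tolerance is constant. ∎

Suppose $\gamma\ne0$ and $K$ fits. By compactness, $P$ is given by parameters of $K$ with all $x_k\in[0,1]$. Each $x_k$ is a factor of some $r_{oi}$, and these are positive for $P$. So no $x_k$ vanishes, and Lemma 2 applies. As in Rules 1 and 2, we obtain:

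$(*)$ Every pair that does not converge in $K$ has $r_{ij}=s_{ij}$. Among these pairs the cherry of $K$ minimizes $u_{ij}$, possibly with ties.

There are finitely many quartets, so we may treat them one at a time.

**(a)** The displayed CDM is a candidate $K_0$. By Lemma 8, we may assume that any retained $K$ fits and has $\nu_K\le\nu_{K_0}$. By Rule 1 and $(*)$, every pair converging in $K_0$ converges in $K$. A further converging pair would give $\nu_K>\nu_{K_0}$, so the converging pairs agree. By Rule 2 and $(*)$, the cherries agree.

**(b)** The quartets $oacd$ and $obcd$ display CDM 5. By the proof of (a), only the cherry $cd$ is retained on them.

On $oabc$, follow $b$ and $c$ from their separation from $a$ to the end of their convergence with each other. They pass through a common edge, then separate sections, then a convergence section. Let the probabilities of no reset in these be $p$, then $q_b$ and $q_c$, then $g$. Put $q=q_bq_c$.

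For $\theta\in(0,1)$, replace this stretch by separate sections with probabilities $q_b^\theta,q_c^\theta$, then a convergence section with probability $pg$, then separate sections with probabilities $q_b^{1-\theta},q_c^{1-\theta}$. The effect of either stretch is determined by the probabilities of five outcomes:

- neither taxon is reset;
- only $b$ is reset;
- only $c$ is reset;
- both are reset, with the same last reset;
- both are reset, with different last resets.

The replacement preserves the first three probabilities. It changes the fourth from $(1-g)+g(1-p)q$ to $(1-pg)q^{1-\theta}$. The former lies strictly between $(1-pg)q$ and $1-pg$. Hence some $\theta\in(0,1)$ preserves all five, and so preserves $P$.

The new model is CDM 5 with cherry $ab$, in which $c$ converges first with $b$ and then with $a$. It has $x_2=1$ and every other $x_k\in(0,1)$. So that candidate fits. The proof of Rule 1 does not use $x_2<1$, and gives $r_{bc}>s_{bc}$ and $r_{ac}>s_{ac}$. By $(*)$, every candidate that fits has cherry $ab$. By Lemma 8, only this cherry is retained.

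The same argument applies to $oabd$. The retained trees are thus exactly the four quartet trees of $(o,((a,b),(c,d)))$.

**(c)** Let the quartet have cherry $bc$, and let $P_0$ be its tensor when all convergence parameters are zero. This is a tree tensor with positive lengths, so it has full support and satisfies

$$r_{oa}r_{bc}>r_{ob}r_{ac}=r_{oc}r_{ab}.$$

On either wrong tree, $r_{oa}r_{bc}$ equals one of the other two products. So $P_0$ lies outside the closures of both wrong trees.

By Pinsker's inequality, there are $\eta>0$ and an open neighborhood $U$ of $P_0$ on which $D_K>2\eta$ for both wrong trees. After shrinking $U$, the correct tree has $D_K(R)\le\mathrm{KL}(R\|P_0)<\eta$ for all $R\in U$. For small convergence parameters $P\in U$, so $\widehat P\in U$ with probability tending to 1. The three penalties are equal, so the correct tree then wins by more than $2n\eta$. ∎

## Appendix D Proof of Theorem 6

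A quartet displays at most one convergence group, since two would require four taxa besides $o$. Let its cherry be $bc$. We first show that, with probability tending to 1, the selected candidate has exactly the quartet's non-sister convergence.

Suppose the quartet has non-sister convergence, say of $ab$. It is then CDM 2 or CDM 3. The ratios $\rho_{ij}=r_{ij}/(r_{oi}r_{oj})$ involve only correlations, so they are continuous functions of the tensor near $P$. On any candidate, (2) gives

$$\rho_{ij}=\frac{r_{ij}}{s_{ij}\,(x_1g_{ij})^2}\ge x_1^{-2},$$

with equality exactly when $g_{ij}=1$. Thus $\rho_{ab}>\rho_{ac}$ at $P$, whereas $\rho_{ab}\le\rho_{ac}$ on every candidate with cherry $bc$ in which $ab$ does not converge. By Lemma 8, the selected candidate has $ab$ converging and at most eight parameters. So it has no other converging pair.

Suppose instead that the quartet has no non-sister convergence. Let $Z_*=\pm1$ be the state at which $b$ and $c$ split. After that time neither shares a section with $a$. Since $\gamma=0$, exchanging the two states is a symmetry of the process. Hence $(Z_*Z_b,Z_*Z_c)$ is independent of $(Z_o,Z_a,Z_*)$, which gives

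$$r_{ob}r_{ac}=r_{oc}r_{ab},\qquad m=r_{oa}r_{bc}.$$

By the first equation, the six numbers $-\log r_{ij}$ are the path sums of unique real lengths on the five edges of the unrooted quartet tree. These lengths vary continuously and are positive when the convergence parameters vanish. So they are positive when those parameters are small. By the second equation and the vanishing of odd moments, the tree with these lengths has tensor $P$. By Lemma 8, the tree is selected.

Now assume all selections are correct. Let $X_{ij}$ be the set of taxa below the most recent common ancestor of $i$ and $j$. A group $\{A,B\}$ with $i\in A$ and $j\in B$ is non-sister on $\{o,i,j,k\}$ exactly when

$$k\in X_{ij}\setminus(A\cup B).$$

For a non-sister group on $T$, this set is non-empty. It also determines the group, because $A$ and $B$ are the parts of its complement in $X_{ij}$ below the two children of that ancestor. Hence only true groups are admissible.

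Conversely, while the list contains only true groups, every missing true group is admissible. It is compatible with the list because all these groups occur in the generating CDM. Adding it changes $E_{ij}$ from $0$ to $O_{ij}>0$ on its pairs and changes nothing else. This passes both overfitting tests and reduces the sum of squares. So the algorithm stops exactly when it has found all true groups. ∎

## Appendix E Proof of Theorem 7

On each quartet used, maximize the likelihood over the closed parameter box of the displayed candidate. The fitted tensor $\widehat Q$ satisfies $\mathrm{KL}(\widehat P\|\widehat Q)\le\mathrm{KL}(\widehat P\|P)\to0$ almost surely, so $\widehat Q\to P$ by Pinsker's inequality.

Every limit point of the parameter estimates therefore has tensor $P$. It has all $x_k>0$, as in Appendix C, so by Proposition 3 it has the true values of $\gamma,y_1,\dots,y_6,y_8$. By compactness, the estimates of these quantities converge to the true values.

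The quartet's convergence parameters, where present, are $-\log y_6$ and $-\log y_8$. Its edge lengths are the negative logarithms of $y_1$, $y_2$, $y_3y_6y_8$, $y_5y_6$ and $y_4y_8$. All are thus estimated consistently, and by hypothesis every convergence parameter is estimated on some quartet.

Averaging and full-rank least squares are continuous, and return the true values on exact input. Every edge contains a divergence section of positive length, so the two final adjustments are eventually inactive. ∎
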